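\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,fullpage,hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\G}{\boldsymbol G}
\newcommand{\SIGMA}{\boldsymbol\sigma}
\newcommand{\din}{d_{\mathrm{in}}}
\newcommand{\dout}{d_{\mathrm{out}}}
\newcommand{\agree}{\mathfrak a}
\newcommand{\ex}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eul}{\mathrm e}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Lall}{L^{\mathrm{all}}}

\begin{document}

\title{Bad minima in the stochastic block model: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
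Coja-Oghlan, Krieg, Lawnik and Scheftelowitsch showed, under an assumption on a system of differential equations, that the disassortative block model with three communities has balanced colourings that are almost proper but uncorrelated with the ground truth.
These are bad minima of the loss function of maximum a posteriori inference.
We give a short, self-contained proof.
An interpolation inequality removes the ground truth from the problem, and the differential equations then serve merely as the forward equations of independent Markov chains.
We also correct two points in the original statement, and we show that no assumption is needed for average degrees up to $4.03$.
\hfill{\em MSc: 05C80, 05C15, 62B10}
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background and motivation}
The sparse stochastic block model is the standard test case for Bayesian inference on graphs~\cite{Abbe,Decelle}.
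One basic question is whether a colouring of nearly maximal posterior probability has to resemble the colouring from which the graph was generated.
Coja-Oghlan, Krieg, Lawnik and Scheftelowitsch~\cite{CKLS} studied this question by tracking a list colouring algorithm of Achlioptas and Moore~\cite{AM} on the block model.
Their analysis follows every vertex by its planted colour, its list and its numbers of neighbours in the three communities.
The purpose of this paper is to obtain their theorem without that bookkeeping.

Fix $d,\beta>0$ and put
\[
\din=\frac{3d\eul^{-\beta}}{2+\eul^{-\beta}},\qquad \dout=\frac{3d}{2+\eul^{-\beta}},\qquad \delta=\dout-\din>0,\qquad\text{so that }\ d=\dout-\delta/3.
\]
A {\em colouring} is any map from the $n$-element set $V_n$ to $\{1,2,3\}$, with $n$ large.
Draw a colouring $\SIGMA^*$, the {\em ground truth}, uniformly at random.
Then form $\G^*$ by inserting each edge $vw$ independently, with probability $\din/n$ if $\SIGMA^*(v)=\SIGMA^*(w)$ and $\dout/n$ otherwise.
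The {\em agreement} of a colouring $\sigma$ is
\[
\agree(\sigma)=-\frac12+\frac3{2n}\max_{\pi\in\mathbb S_3}\big|\{v\in V_n:\SIGMA^*(v)=\pi(\sigma(v))\}\big|.
\]
Above the Kesten--Stigum threshold $d_{\mathrm{sbm}}(\beta)=(2+\eul^{-\beta})^2/(1-\eul^{-\beta})^2$, agreement $\Omega(1)$ can be achieved efficiently with high probability (`w.h.p.')~\cite{AS}.

\subsection{Results}
Fix any sequence $\omega$ with $1\le\omega=o(n)$ and call a colouring {\em balanced} if its three classes have sizes within $\omega$ of $n/3$.
The {\em loss} of $\sigma$ is
\begin{equation}\label{eqloss}
L_{\G^*}(\sigma)=\frac1n\log\frac{\max_{\tau\text{ balanced}}\pr[\SIGMA^*=\tau\mid\G^*]}{\pr[\SIGMA^*=\sigma\mid\G^*]}.
\end{equation}
If $\omega\gg\sqrt n$, then w.h.p.\ the balanced colourings carry all but $o(1)$ of the posterior mass.

The hypothesis of the theorem concerns the differential equations of~\cite{AM}, in the form used in~\cite{CKLS}.
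For an integer $\Delta\ge1$ and a real $\alpha\ge1$ let
\[
z=\pr[\Po(d)\le\Delta],\qquad\phi=d^{-1}\sum_{i>\Delta}i\,\pr[\Po(d)=i].
\]
The unknowns are functions $u_\ell(t),w_\ell(t)$ for $0\le\ell\le\Delta$, and we set $u_{\Delta+1}=w_{\Delta+1}=0$.
Abbreviate
\begin{equation}\label{eqkappa}
s=\sum_\ell\ell(u_\ell+w_\ell),\quad r=\sum_\ell\ell^\alpha u_\ell,\quad
\lambda=\frac2{3s}\sum_\ell\ell(\ell-1)u_\ell,\quad
\mu=\frac1r\sum_\ell\ell^{\alpha+1}u_\ell,\quad\kappa=\frac\mu{1-\lambda}.
\end{equation}
The system is
\begin{align}
w_\ell'&=-\frac\kappa s\,\ell w_\ell,&
u_\ell'&=\frac\kappa s\Big[(\ell+1)\Big(w_{\ell+1}+\frac{u_{\ell+1}}3\Big)-\ell u_\ell\Big]-\frac{\ell^\alpha u_\ell}r,\label{eqODE}\\
z\,w_\ell(0)&=\pr[\Po(d)=\ell](1-\phi)^\ell,&
z\,u_\ell(0)&=\sum_{j=1}^{\Delta-\ell}\pr[\Po(d)=\ell+j]\,\pr[\Bin(\ell+j,\phi)=j].\label{eqinit}
\end{align}

\begin{assumption}\label{ass}
For infinitely many $\Delta$ there are $\alpha\ge1$, $t^*>0$ and a non-negative solution of \eqref{eqODE}--\eqref{eqinit} on $[0,t^*]$ such that $r>0$ and $\lambda<1$ throughout, and
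\begin{equation}\label{eqend}
\sum_\ell\ell(\ell-2)\big(u_\ell(t^*)+w_\ell(t^*)\big)<0.
\end{equation}
\end{assumption}

\begin{theorem}\label{thm}
Suppose that $d>0$ satisfies Assumption~\ref{ass} and that $\beta>0$.
Then w.h.p.\ there is a balanced colouring $\sigma$ with
\[
\agree(\sigma)=o(1)\qquad\text{and}\qquad L_{\G^*}(\sigma)=o(1),\qquad\text{whereas}\qquad L_{\G^*}(\SIGMA^*)=\frac{d\beta+o(1)}{4\eul^\beta+2}.
\]
\end{theorem}

In~\cite{CKLS} the assumption is supported by numerical evidence for $d\le4.03$.
Our proof makes it unnecessary in that range.

\begin{corollary}\label{cor}
The conclusion of Theorem~\ref{thm} holds for all $0<d\le4.03$ and $\beta>0$, without any assumption.
\end{corollary}

Since $d_{\mathrm{sbm}}(\beta)<4.03$ for $\beta\ge6$, this includes parameters above the Kesten--Stigum threshold.

Theorem~\ref{thm} is \cite[Theorem~1.2]{CKLS} with two corrections.%
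\footnote{Numbering and comments refer to the arXiv version of~\cite{CKLS}.}
First, \cite[Assumption~1.1]{CKLS} asks for the conditions above for all large $\Delta$ and with a uniform margin $\xi>0$.
In particular it requires $u_\Delta(0)>\xi$, although \eqref{eqinit} gives $u_\Delta(0)=0$.
Read literally, the original theorem is therefore vacuously true.
We make no use of this, and work with the weaker Assumption~\ref{ass}.

Second, the loss is defined in~\cite{CKLS} with a maximum over {\em all} colourings; call that function $\Lall_{\G^*}$.
The proof there treats balanced proper colourings as maximisers of the posterior, which is correct for the maximum in \eqref{eqloss} but not for the unrestricted one.
The two losses differ by a quantity that does not depend on $\sigma$, so the gap between the losses of $\SIGMA^*$ and $\sigma$ in Theorem~\ref{thm} is the same for both.
However, the formula for the loss of $\SIGMA^*$ is false for $\Lall_{\G^*}$, so that a correction is unavoidable.

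\begin{proposition}\label{prop_all}
Under the hypotheses of Theorem~\ref{thm} or of Corollary~\ref{cor}, w.h.p.\ $\Lall_{\G^*}-L_{\G^*}\ge\delta\eul^{-2d}/3-o(1)$.
\end{proposition}

We do not determine whether some {\em unbalanced} colouring of vanishing agreement has $\Lall_{\G^*}=o(1)$.
Nor do we revisit the statement about exact modes in \cite[Corollary~1.3]{CKLS}.

\subsection{Further related work}
The interpolation method goes back to Guerra and Toninelli~\cite{GT} and, for sparse graphs, to Franz and Leone~\cite{FL}.
We use the zero temperature version of Bayati, Gamarnik and Tetali~\cite{BGT}, from whom we take the equivalence relation in the proof of Lemma~\ref{lem_interpol}.
Salez~\cite{Salez} phrased the method in terms of semidefinite matrices, and Huang~\cite{Huang} applied it to constrained bisections.
Abbe and Montanari~\cite{AbM} used interpolation to prove that the conditional entropy of a disassortative block model converges.
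What we add is a comparison of the planted model with unplanted graphs, restricted to the colourings that are uncorrelated with the ground truth.

The colouring rules in Section~\ref{sec_ER}, like the differential equations, are those of Achlioptas and Moore~\cite{AM}.
Both \cite{AM} and \cite{CKLS} analyse them via branching processes and Wormald's method~\cite{Wormald}.
We instead borrow the idea of independent clocks on half-edges from the work of Janson and Luczak on the $k$-core~\cite{JL}, and we work in Kim's Poisson cloning model~\cite{Kim}.
Inequality \eqref{eqend} is the subcriticality condition of Molloy and Reed~\cite{MR}.
The proof of Theorem~\ref{thm} does not invoke any result from these papers.

\section{Proof strategy}

For a multigraph $G$ let $m(G,\sigma)$ be the number of edges, loops included, that are monochromatic under $\sigma$, and let $h(G)=\min_\sigma m(G,\sigma)$.
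Among balanced colourings the loss is essentially $\beta m(\G^*,\sigma)/n$ plus a constant.
So we need a balanced $\sigma$ of vanishing agreement with $m(\G^*,\sigma)=o(n)$.
We find it in two independent steps.

\subsection{Removing the ground truth}
The first step reduces the problem to the Erd\H os--R\'enyi graph $\G(n,d/n)$.

\begin{proposition}\label{prop_transfer}
Suppose that $\ex\,h(\G(n,d/n))=o(n)$.
Then for every $\beta>0$, w.h.p.\ there is a colouring $\sigma$ with $m(\G^*,\sigma)=o(n)$ and
\begin{equation}\label{eqflat}
|\SIGMA^{*\,-1}(i)\cap\sigma^{-1}(j)|=\tfrac13|\SIGMA^{*\,-1}(i)|+O(n^{3/4})\qquad\text{for all }i,j\in\{1,2,3\}.
\end{equation}
\end{proposition}

For a disjoint union of many small Erd\H os--R\'enyi graphs this is easy, because the colours can be rotated independently in each part.
In Section~\ref{sec_transfer} we show that passing from such a union to $\G^*$ costs only $O(\sqrt n)$ monochromatic edges in expectation, whatever constraint is imposed on the colourings.

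\subsection{Colouring the Erd\H os--R\'enyi graph}
In the second step there are no communities, and neither balance nor agreement has to be monitored.

\begin{proposition}\label{prop_ER}
Assumption~\ref{ass} implies that $\ex\,h(\G(n,d/n))=o(n)$.
\end{proposition}

We do not have to show that a random process follows the differential equations.
Since a solution is given, we use it to prescribe the jump rates of $n$ independent Markov chains, one for each vertex.
The identity $\kappa=\lambda\kappa+\mu$ then says that the half-edges released by these chains can almost all be paired into properly coloured edges.
The details are in Section~\ref{sec_ER}, and Section~\ref{sec_main} derives the main results.

\section{Proof of Proposition~\ref{prop_transfer}}\label{sec_transfer}

For a symmetric matrix $p\in[0,1]^{V_n\times V_n}$ let $\G(p)$ contain each edge $vw$, $v\ne w$, independently with probability $p_{vw}$.
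For a non-empty set $S$ of colourings let $h_S(G)=\min_{\sigma\in S}m(G,\sigma)$.

\begin{lemma}\label{lem_interpol}
Let $p,q$ be symmetric with entries in $[0,\rho]$, where $\rho\le1$, and suppose that $A=q-p$ is positive semidefinite.
Then for every $S\neq\emptyset$,
\[
\ex\,h_S(\G(p))\le\ex\,h_S(\G(q))+\rho\Big(n+\sum_{v,w}|A_{vw}|\Big).
\]
\end{lemma}

\begin{proof}
Let $\G_t=\G(p+tA)$ and $f(t)=\ex\,h_S(\G_t)$ for $0\le t\le1$.
The expectation is affine in each edge probability, so
\[
f'(t)=\sum_{v<w}A_{vw}\,\ex\big[h_S(\G_t+vw)-h_S(\G_t-vw)\big].
\]
Write $v\sim w$ if $\sigma(v)=\sigma(w)$ for every $\sigma\in S$ with $m(\G_t,\sigma)=h_S(\G_t)$.
This is an equivalence relation.
The difference in brackets always lies in $\{0,1\}$.
It equals $\one\{v\sim w\}$ if $vw$ is not an edge of $\G_t$, and hence with probability at least $1-\rho$.
Summing over the equivalence classes $C$, we find
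\[
\operatorname{tr}A+2\sum_{v<w}A_{vw}\one\{v\sim w\}=\sum_C\one_C^\top A\one_C\ge0.
\]
Therefore $f'(t)\ge-\frac12\operatorname{tr}A-\rho\sum_{v<w}|A_{vw}|$.
Now use $\operatorname{tr}A\le\rho n$ and integrate.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_transfer}]
Condition on $\SIGMA^*$; all estimates will be uniform in $\SIGMA^*$.
Let $C_i=\SIGMA^{*\,-1}(i)$ and
\[
S=\Big\{\sigma:\sum_{i,j}\big(|C_i\cap\sigma^{-1}(j)|-|C_i|/3\big)^2\le2n^{3/2}\Big\}.
\]
Every $\sigma\in S$ satisfies \eqref{eqflat}, so by Markov's inequality it suffices to show that $\ex\,h_S(\G^*)=o(n)$.

Split $V_n$ into $\lfloor\sqrt n\rfloor$ blocks $B$ whose sizes differ by at most one.
Put $q_{vw}=d/|B|$ if $v,w$ lie in the same block $B$, and $q_{vw}=0$ otherwise.
Colour each block of $\G(q)$ optimally, and shift its colours by a uniformly random residue modulo $3$, independently for each block.
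Then $|C_i\cap\sigma^{-1}(j)|$ has mean $|C_i|/3$ and is a sum of independent contributions from the blocks.
The nine contributions of $B$ are non-negative and add up to $|B|$, so the nine variances add up to at most $\sum_B|B|^2\le2n^{3/2}$.
Hence some choice of shifts yields a colouring in $S$.
Shifts create no monochromatic edges, and thus
\begin{equation}\label{eqblocks}
\ex\,h_S(\G(q))=\sum_B\ex\,h\big(\G(|B|,d/|B|)\big)=o(n).
\end{equation}

Next, $\G^*$ is distributed as $\G(p)$ with $p_{vw}=(\dout-\delta\one\{\SIGMA^*(v)=\SIGMA^*(w)\})/n$.
For $x\in\mathbb R^{V_n}$ write $x(U)=\sum_{v\in U}x_v$.
Two applications of the Cauchy--Schwarz inequality give
\[
x^\top px=\frac{\dout}n\,x(V_n)^2-\frac\delta n\sum_{i=1}^3x(C_i)^2\le\frac dn\,x(V_n)^2\le d\sum_B\frac{x(B)^2}{|B|}=x^\top qx.
\]
So Lemma~\ref{lem_interpol} applies, with $\rho=O(n^{-1/2})$ and $\sum_{v,w}|A_{vw}|=O(n)$.
It shows that $\ex\,h_S(\G^*)\le\ex\,h_S(\G(q))+O(\sqrt n)$, which is $o(n)$ by \eqref{eqblocks}.
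\end{proof}

\section{Proof of Proposition~\ref{prop_ER}}\label{sec_ER}

Give each vertex an independent $\Po(d)$ number of half-edges.
If the total is odd, add a dummy half-edge that belongs to no vertex.
Let $M$ be the resulting number of half-edges.
A perfect matching of the half-edges defines a multigraph, in which we ignore the pair containing the dummy.
For a partial matching $P$ let $F(P)$ be the average of $h$ over all perfect matchings that extend $P$.

A uniformly random perfect matching yields $\lfloor\Po(dn)/2\rfloor$ independent uniformly random pairs of vertices.
We can generate $\G(n,d/n)$ from the same sequence of pairs, continued if necessary, by skipping loops and repetitions and stopping at $\Bin(\binom n2,d/n)$ edges.
The two graphs differ in $O(\sqrt n)$ edges in expectation, whence
\begin{equation}\label{eqclone}
\ex\,h(\G(n,d/n))\le\ex F(\emptyset)+O(\sqrt n).
\end{equation}

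Fix $\Delta,\alpha,t^*$ and a solution as in Assumption~\ref{ass}.
Then $\kappa/s$ and $1/r$ are fixed continuous non-negative functions on $[0,t^*]$.
Each vertex carries a list of colours and, independently of all other vertices, evolves as follows.

If it has more than $\Delta$ half-edges, they are all {\em discarded} and its list is $\{1\}$.
Otherwise each of its half-edges is discarded independently with probability $\phi$, and the remaining ones are {\em live}.
Its list is $\{1,2,3\}$ if nothing was discarded, and a uniformly random pair of colours otherwise.
The dummy counts as discarded.
During $[0,t^*]$ three rules apply.
\begin{enumerate}
\item[(R1)] Each live half-edge rings at rate $\kappa/s$.
It then draws a uniformly random colour $c$ and turns into a {\em request} of colour $c$.
The colour $c$ is removed from the list of its vertex, if present.
\item[(R2)] A vertex with two colours and $\ell$ live half-edges loses a uniformly random colour from its list at rate $\ell^\alpha/r$.
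\item[(R3)] As soon as a list shrinks to $\{c\}$, all live half-edges of that vertex turn into {\em offers} of colour $c$.
\end{enumerate}
Requests and offers are not live, so no list ever becomes empty.
Let $X_c(t)$ and $Y_c(t)$ be the numbers of offers and of requests of colour $c$ made up to time $t$, and let $Z=\max_c\sup_{t\le t^*}|X_c(t)-Y_c(t)|$.

\begin{lemma}\label{lem_chain}
At time $t$ a given vertex has three colours and $\ell$ live half-edges with probability $zw_\ell(t)$, and two colours and $\ell$ live half-edges with probability $zu_\ell(t)$.
Moreover, $\ex Z=o(n)$.
\end{lemma}

\begin{proof}
For $t=0$ the first claim is \eqref{eqinit}.
A ring turns a list of size three into one of size two, and leaves a list of size two intact with probability $1/3$.
So the forward equations of the chain are \eqref{eqODE}, read as a {\em linear} system with given coefficients $\kappa/s$ and $1/r$.
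Uniqueness for linear systems proves the first claim.

Consequently, a vertex produces requests at the expected rate $(\kappa/s)\sum_\ell\ell z(u_\ell+w_\ell)=z\kappa$.
By \eqref{eqkappa} it produces offers at the expected rate
\[
\frac\kappa s\cdot\frac23\sum_\ell\ell(\ell-1)zu_\ell+\frac1r\sum_\ell\ell^{\alpha+1}zu_\ell=z(\lambda\kappa+\mu)=z\kappa.
\]
The rules are symmetric in the colours, so $X_c(t)/n$ and $Y_c(t)/n$ have the same continuous mean $\frac z3\int_0^t\kappa$.
Each is an average of $n$ independent, identically distributed, non-decreasing processes with values in $[0,\Delta]$.
By the law of large numbers on a fine grid of times and monotonicity in between, both converge to this mean uniformly in $t$, in probability.
Since $Z\le\Delta n$, we get $\ex Z=o(n)$.
\end{proof}

We now build a partial matching alongside the chains, without influencing them.
When a request is made, we pair it with the oldest unpaired offer of the same colour, breaking ties by a fixed order.
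If there is no such offer, the request stays unpaired.
Let $P^*$ be the partial matching at time $t^*$.

Whenever a request of colour $c$ stays unpaired, all offers of colour $c$ made so far are paired.
At that moment the number of unpaired requests of colour $c$ is $Y_c-X_c\le Z$.
Hence there are never more than $Z$ unpaired requests of colour $c$, and thus never more than $2Z$ unpaired offers of colour $c$.
So at all times the number of half-edges that are neither live nor paired is at most
\[
D=9Z+\#\{\text{discarded half-edges}\}.
\]
Vertices with more than $\Delta$ half-edges contribute $\phi dn$ discarded half-edges in expectation, and the other vertices at most as many.
Therefore
\begin{equation}\label{eqD}
\ex D\le2\phi dn+o(n).
\end{equation}
The next two lemmas say that $P^*$ is close to unbiased and that it leaves an easy problem behind.

\begin{lemma}\label{lem_bias}
We have $\ex F(\emptyset)\le\ex F(P^*)+4\,\ex\sqrt{DM}$.
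\end{lemma}

\begin{proof}
Suppose that a $j$-th pair $xy$ is formed, with offer $x$ and request $y$, and let $P$ be the partial matching just before.
Condition on the history up to that ring, and on the time and colour of the ring, but not on which half-edge rings.
This determines $P$ and $x$.
All live half-edges ring at the same rate, so $y$ is uniformly distributed among them.

On the other hand, $F(P)$ is the average of $F(P+xy')$ over all $k=M-2j+1$ unpaired half-edges $y'\ne x$.
Any two of these values differ by at most $2$.
Indeed, exchanging the roles of $y'$ and $y''$ is a bijection between the extensions of $P+xy'$ and of $P+xy''$ that replaces two pairs.
If $D_j$ of the $k$ candidates are not live, then the law of $y$ has total variation distance $D_j/k$ from the uniform one.
Hence the conditional expectation of $F(P)-F(P+xy)$ is at most $2D_j/k\le2\sqrt{D_j/k}$.
Take expectations and sum over $j$, using $D_j\le D$ and $\sum_{k\le M}k^{-1/2}\le2\sqrt M$.
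\end{proof}

\begin{lemma}\label{lem_rest}
We have $\ex F(P^*)\le\ex D+o(n)$.
\end{lemma}

\begin{proof}
At time $t^*$ let $\ell_v$ be the number of live half-edges of $v$, let $Q=\sum_v\ell_v(\ell_v-1)$, and let $R$ be the number of unpaired half-edges.
By Lemma~\ref{lem_chain}, \eqref{eqend} and the law of large numbers, w.h.p.\ $Q<\sum_v\ell_v\le R$.

Suppose that $Q\le R-1$, complete $P^*$ uniformly at random, and let $H$ consist of the edges that join two live half-edges.
Consider sequences of $k\ge1$ distinct vertices, each with an ordered pair of distinct live half-edges.
If there are any, there are at most $Q(Q-2)\cdots(Q-2k+2)$, since each vertex used contributes at least $2$ to $Q$.
Each $k$-cycle of $H$, including loops and double edges, arises from $2k$ such sequences.
So the expected number of $k$-cycles is at most
\[
\frac1{2k}\prod_{i=0}^{k-1}\frac{Q-2i}{R-1-2i}\le\frac1{2k}.
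\]
Thus, deleting at most $\log n$ edges in expectation turns $H$ into a forest.
Every vertex with a live half-edge has at least two colours in its list.
We can therefore colour all vertices from their lists so that the forest is properly coloured, working outwards from a root in each tree.

No edge of $P^*$ is then monochromatic, because the list at its offer is $\{c\}$ while the list at its request omits $c$.
At most $D$ edges belong to neither $P^*$ nor $H$.
Hence $F(P^*)\le D+\log n$ if $Q\le R-1$.
In any case $F(P^*)\le D+\Delta n$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_ER}]
Combine \eqref{eqclone} and \eqref{eqD} with Lemmas~\ref{lem_bias} and~\ref{lem_rest}.
As $\ex\sqrt{DM}\le\sqrt{\ex D\cdot\ex M}$ and $\ex M\le dn+1$, we obtain
\[
\limsup_{n\to\infty}\frac1n\,\ex\,h(\G(n,d/n))\le2d\phi+4d\sqrt{2\phi}.
\]
This holds for infinitely many $\Delta$, and $\phi\to0$ as $\Delta\to\infty$.
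\end{proof}

\section{Proofs of the main results}\label{sec_main}

We use the standard facts that w.h.p.\ $\G^*$ has $O(n)$ edges, maximum degree at most $\log n$ and $(\eul^{-d}+o(1))n$ isolated vertices, and that the classes of $\SIGMA^*$ have size $n/3+o(n)$.
Let $b(\tau)=\sum_i(|\tau^{-1}(i)|/n-1/3)^2$ measure the imbalance of a colouring $\tau$.

\begin{fact}\label{fact_post}
There is a number $K=K(\G^*)$ such that w.h.p., uniformly over all colourings $\tau$,
\[
\frac1n\log\pr[\SIGMA^*=\tau\mid\G^*]=K-\frac\beta n\,m(\G^*,\tau)+\frac\delta2\,b(\tau)+O(1/n).
\]
\end{fact}

\begin{proof}
The number of monochromatic pairs of vertices is $N(\tau)=n^2(1/3+b(\tau))/2-n/2$.
By Bayes' rule, the posterior probability of $\tau$ is proportional to
\[
\Big(\frac{\din}{\dout}\Big)^{m(\G^*,\tau)}\Big(\frac{1-\din/n}{1-\dout/n}\Big)^{N(\tau)-m(\G^*,\tau)}.
\]
The logarithms of the two bases are $-\beta$ and $\delta/n+O(n^{-2})$, and $m(\G^*,\tau)=O(n)$.
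\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
By Propositions~\ref{prop_ER} and~\ref{prop_transfer}, w.h.p.\ some $\sigma$ satisfies \eqref{eqflat} and $m(\G^*,\sigma)=o(n)$.
Its classes have size $n/3+O(n^{3/4})$.
Recolour $O(n^{3/4})$ vertices so that their sizes differ by at most one.
This preserves \eqref{eqflat} and adds $O(n^{3/4}\log n)$ monochromatic edges.
Now $\sigma$ is balanced, and \eqref{eqflat} gives $\agree(\sigma)=o(1)$.

Every balanced $\tau$ has $b(\tau)=o(1)$ and $m(\G^*,\tau)\ge0$.
So Fact~\ref{fact_post} shows that
\begin{equation}\label{eqmax}
\max_{\tau\text{ balanced}}\frac1n\log\pr[\SIGMA^*=\tau\mid\G^*]=K+o(1),
\end{equation}
and that $\sigma$ attains this value up to $o(1)$.
Thus $L_{\G^*}(\sigma)=o(1)$.

Finally, given $\SIGMA^*$ the number $m(\G^*,\SIGMA^*)$ has distribution $\Bin(N(\SIGMA^*),\din/n)$.
W.h.p.\ $b(\SIGMA^*)=o(1)$, and hence $m(\G^*,\SIGMA^*)=(\din/6+o(1))n$.
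Fact~\ref{fact_post} and \eqref{eqmax} yield
\[
L_{\G^*}(\SIGMA^*)=\frac{\beta\din}6+o(1)=\frac{d\beta+o(1)}{4\eul^\beta+2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Achlioptas and Moore~\cite{AM} proved that $\G(n,d/n)$ is $3$-colourable w.h.p.\ for every $d\le4.03$.
Since $h$ is at most the number of edges, whose second moment is $O(n^2)$, the Cauchy--Schwarz inequality gives $\ex\,h(\G(n,d/n))=o(n)$.
This replaces Proposition~\ref{prop_ER} in the preceding proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_all}]
Let $\sigma$ be as above, and choose a colour that $\sigma$ uses least often on the isolated vertices.
Obtain $\tau$ by giving that colour to all isolated vertices.
Then $m(\G^*,\tau)=o(n)$, and one class of $\tau$ has size at least $(1/3+\eta)n$ with $\eta=\frac23\eul^{-2d/2}-o(1)=\frac23\eul^{-d}-o(1)$.
Hence $b(\tau)\ge\frac32\eta^2=\frac23\eul^{-2d}-o(1)$.
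By Fact~\ref{fact_post},
\[
\frac1n\log\pr[\SIGMA^*=\tau\mid\G^*]\ge K+\frac{\delta\eul^{-2d}}3-o(1).
\]
Comparing with \eqref{eqmax} completes the proof.
\end{proof}

\end{document}
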